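\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}

\title{\bf A Short Proof of the Error Bounds for\\ Varying Coefficient Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varying coefficient linear discriminant analysis (LDA) lets the discriminant direction depend on an exposure variable. \citet{BL} estimated this direction by B-spline least squares and bounded the $L_2$ error in a low-dimensional and a sparse high-dimensional regime. This paper gives one short proof of both bounds. The main obstacle is that the covariates are centered by a mean function fitted to the same sample. We remove this function from the design by a projection of bounded rank on each knot interval, and from the score by the Cauchy--Schwarz inequality. The proof needs no covering or chaining argument and no expansion of the sample Gram matrix. It also sharpens both theorems: the low-dimensional rate loses its logarithmic factor, and the high-dimensional rate loses its extra power of the sparsity.
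\end{abstract}

\section{Introduction}
Linear discriminant analysis separates two normal populations $\mathcal N(\mu_1,\Sigma)$ and $\mathcal N(\mu_2,\Sigma)$ in $\R^p$ by a hyperplane with normal vector $\Sigma^{-1}(\mu_1-\mu_2)$. Sample moments estimate this direction well when $p$ is fixed, but not when $p$ is much larger than the sample size \citep{BiL}. For a sparse direction, \citet{CL} gave an estimator based on linear programming, and \citet{MZY} gave one based on a penalized regression of the label on the covariates.

In heterogeneous data, the means and the covariance matrix may change with an observed exposure $U$. \citet{JCL} treated this case by solving a kernel-smoothed linear program at each value of $U$. \citet{BL} instead fitted the whole direction function by spline least squares, with a group lasso penalty in high dimensions. Their main results, Theorems 3.2 and 3.4 of that paper, bound the $L_2$ estimation error in the two regimes. Related bounds for varying coefficient regression appear in \citet{WHL} and \citet{KP}. They do not apply here, because the label follows no linear model and the estimated centering makes the rows of the design dependent.

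The proof in \citet{BL} is the only one we know. It first bounds the fitted mean in the supremum norm. It then expands the sample Gram matrix and controls the pieces, both as operators and applied to a fixed vector, by five concentration lemmas. Two of these require chaining over the possible values of the fitted mean. The expansion is then estimated again, block by block, for the sparse regime.

We replace these steps by two observations.
\begin{itemize}
\item The Gram matrix only has to be bounded from below. On one knot interval, the centering changes the fitted values by a scalar polynomial of bounded degree, however large $p$ is. Projecting out these polynomials removes the fitted mean exactly and leaves a Gaussian matrix.
\item In the score, the error of the fitted mean is already of the order of the target rate. No cancellation is needed, so its dependence on the sample does not matter.
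\end{itemize}

The remaining ingredients are known. Projecting out nuisance regressors goes back to \citet{FW}. That a lower bound for a Gram matrix is easier than two-sided concentration is the theme of \citet{KM} and \citet{Ol}. Our lower bound has the form of the one in \citet{RWY}, and after the projection we prove it by the $\ell_1$ argument of \citet[Lemma 2.1]{PV}. Comparing empirical and population norms interval by interval is standard for splines \citep{Hu}. The last step is the usual basic inequality for the lasso and the group lasso \citep{BRT,LPGT}.

Section \ref{sec:method} recalls the model and the estimator. Section \ref{sec:results} states the theorems and compares them with the original ones, and Section \ref{sec:disc} concludes. Complete proofs are in the appendices, and they use no result of \citet{BL}.

\paragraph{Notations.}
The letters $c,C$ denote positive constants that depend only on the constants in (C1)--(C4) below, the spline order and the mesh ratio. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. For a vector $\gamma$ with $p$ blocks $\gamma_{(j)}$ of equal length, put $\|\gamma\|_{2,1}=\sum_j\|\gamma_{(j)}\|_2$. For $x,y\in\R^{2n}$, put $\langle x,y\rangle_n=x^\top y/(2n)$ and $\|x\|_n^2=\langle x,x\rangle_n$. Inside these two symbols, a function of $u$ stands for its values at the observed exposures. Finally, $\|f\|_{L_2}^2=\int_0^1\|f(u)\|_2^2\,du$, and $\otimes$ is the Kronecker product.

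\section{Varying coefficient LDA and its B-spline estimator}\label{sec:method}
The label $Y$ is uniform on $\{0,1\}$ and independent of the exposure $U\in[0,1]$. Given $U=u$, the covariate $X$ has law $\mathcal N(\mu_1(u),\Sigma(u))$ when $Y=1$ and $\mathcal N(\mu_2(u),\Sigma(u))$ when $Y=0$. Define the functions
\[
\mu=\frac{\mu_1+\mu_2}{2},\qquad \delta=\mu_1-\mu_2,\qquad \beta^*=\Sigma^{-1}\delta,\qquad
\theta^*=\frac{\beta^*}{4+\delta^\top\beta^*},
\]
and the random variables
\[
Z=Y-\tfrac12,\qquad V=X-\mu(U)=Z\delta(U)+\varepsilon,\qquad \xi=Z-V^\top\theta^*(U).
\]
Given $(U,Y)$, the noise $\varepsilon$ is $\mathcal N(0,\Sigma(U))$. Let $\Omega=\Sigma+\delta\delta^\top/4$. Since $Z^2=1/4$ and $\Omega\theta^*=\delta/4$, we have
\begin{equation}\label{eq:orth}
\E[VV^\top\mid U,Y]=\Omega(U),\qquad \E[\xi V\mid U,Y]=0 .
\end{equation}
Thus $\theta^*(u)$ is the population least squares coefficient of $Z$ on $V$ at $U=u$. It is a positive multiple of the Bayes direction $\beta^*(u)$.

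\subsection{Approximation of the direction function}
Let $B=(B_1,\dots,B_L)^\top$, with $L=L_n$, be the B-spline basis on $[0,1]$ of a fixed order $m$ (degree $m-1$), scaled so that $\sum_kB_k=\sqrt L$. The knots partition $[0,1]$ into at most $L$ intervals, which we call \emph{cells}. As usual, each cell has length $\asymp1/L$, and $m$ is at least the smoothness index $d$ in (C3). For $\gamma\in\R^{pL}$, write
\[
f_\gamma(u)=\big(\gamma_{(1)}^\top B(u),\dots,\gamma_{(p)}^\top B(u)\big)^\top .
\]
In the low-dimensional regime let $S=\{1,\dots,p\}$, and in the sparse regime let $S=\{j:\beta_j^*\not\equiv0\}$. In both cases $s=|S|\ge1$. The population spline approximation is $\widetilde\theta=f_{\widetilde\gamma}$, where $\widetilde\gamma$ minimizes $\E[(Z-V^\top f_\gamma(U))^2]$ subject to $\gamma_{(j)}=0$ for $j\notin S$.

\subsection{Data-driven estimator}
As in \citet{BL}, there are $2n$ independent observations with $n$ in each class. We regard the labels as fixed and put $\cI_1=\{i:Y_i=1\}$ and $\cI_2=\{i:Y_i=0\}$. For $l=1,2$, let $\widehat\mu_{lj}$ be the least squares spline fit to $\{(U_i,X_{ij}):i\in\cI_l\}$, and let $\widehat\mu=(\widehat\mu_1+\widehat\mu_2)/2$. The design matrix $\bW\in\R^{2n\times pL}$ is defined by
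\[
(\bW\gamma)_i=(X_i-\widehat\mu(U_i))^\top f_\gamma(U_i).
\]
With $\mathbf Z=(Z_i)_{i\le 2n}$, the estimator is $\widehat\theta=f_{\widehat\gamma}$, where $\widehat\gamma$ minimizes
\begin{equation}\label{eq:F}
F(\gamma)=\tfrac12\|\mathbf Z-\bW\gamma\|_n^2+\lambda_n\|\gamma\|_{2,1}.
\end{equation}
The cases $\lambda_n=0$ and $\lambda_n>0$ are the estimators (2.6) and (2.9) of \citet{BL}. If a minimizer is not unique, any choice is allowed.

\section{Theoretical results}\label{sec:results}
We use the same four conditions in both regimes.
\begin{itemize}
\item[(C1)] The eigenvalues of $\Sigma(u)$ lie in $[\lambda_0,\lambda_1]\subset(0,\infty)$ for all $u$.
\item[(C2)] The exposure $U$ has a density with values in $[D_1,D_2]\subset(0,\infty)$.
\item[(C3)] Let $d=\kappa+r\ge1$, with $\kappa$ an integer and $0<r\le1$. For every coordinate $g$ of $\mu_1$, $\mu_2$ and $\beta^*$, the functions $g,g',\dots,g^{(\kappa)}$ are bounded by $D$, and
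\[
[g]_d:=\sup_{u\ne u'}\frac{|g^{(\kappa)}(u)-g^{(\kappa)}(u')|}{|u-u'|^r}\le D .
\]
\item[(C4)] $\sup_u\|\delta_S(u)\|_2\le M$.
\end{itemize}
The first three are the conditions of \citet{BL}. The fourth is part of their (C4) in the low-dimensional regime and of their (C5) in the sparse regime. We begin with the approximation error, which is the subject of their Theorems 3.1 and 3.3. The proof is in Appendix \ref{app:approx}.

\begin{theorem}\label{thm:approx}
Under (C1)--(C4), $\|\widetilde\theta-\theta^*\|_{L_2}\lesssim\sqrt s\,L^{-d}$.
\end{theorem}

\subsection{Classical low-dimensional regime}
The next theorem concerns the unpenalized estimator and is proved in Appendix \ref{app:low}.

\begin{theorem}\label{thm:low}
Assume (C1)--(C4) with $S=\{1,\dots,p\}$, and let $\lambda_n=0$. There is a constant $c_0>0$ such that, if $L(p+\log n)\le c_0n$, then
\[
\|\widehat\theta-\widetilde\theta\|_{L_2}+\|\widehat\theta-\theta^*\|_{L_2}
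=O_{\Prob}\Big(\sqrt{pL/n}+\sqrt p\,L^{-d}\Big).
\]
\end{theorem}

\begin{remark}
With $a_n=\sqrt{L\log n/n}+L^{-d}$, Theorem 3.2 of \citet{BL} gives the larger bound
\[
\|\widehat\theta-\widetilde\theta\|_{L_2}=O_{\Prob}\Big(\sqrt{pL\log n/n}+a_npL\sqrt{\log n/n}+\sqrt p\,L^{-d}\Big).
\]
For $L\asymp n^{1/(2d+1)}$, Theorem \ref{thm:low} covers their whole range $p=o(n^{(2d-1)/(2d+1)})$ and gives the rate $\sqrt p\,n^{-d/(2d+1)}$. This is $\sqrt p$ times the univariate rate of \citet{St}, with no logarithmic factor.
\end{remark}

\begin{remark}
The original statement displays no restriction on $L$. However, its proof uses $L\sqrt{p\log n/n}=o(1)$ to invert the Gram matrix; see the paragraph after their (C4) and their Appendix B.3. That condition implies $L(p+\log n)=o(n)$, so ours is weaker. Up to the value of $c_0$, ours is also needed for their formula (2.6) to be defined. Indeed, $\bW^\top\bW$ is singular if $pL>2n$. It is also singular with probability tending to one if $L\log n\ge Cn$ for a large $C$, because the largest gap between exposures has order $\log n/n$ and then contains the support of some $B_k$.
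\end{remark}

\subsection{Sparse high-dimensional regime}
The bound for the penalized estimator requires no relation among $n$, $p$, $s$ and $L$. Its proof is in Appendix \ref{app:high}.

\begin{theorem}\label{thm:high}
Assume (C1)--(C4). For every $\vartheta>0$ there is a constant $C_\vartheta$ such that, if
\begin{equation}\label{eq:lambda}
\lambda_n\ge C_\vartheta\Big(\sqrt{L\log p/n}+L^{-d}\Big),
\end{equation}
then with probability at least $1-Lp^{-\vartheta}$,
\[
\|\widehat\theta-\widetilde\theta\|_{L_2}+\|\widehat\theta-\theta^*\|_{L_2}\lesssim\sqrt s\,\lambda_n .
\]
\end{theorem}

\begin{remark}
Theorem 3.4 of \citet{BL} gives the same bound on $\|\widehat\theta-\widetilde\theta\|_{L_2}$, with probability $1-Lp^{-\vartheta}-Lp^{-\vartheta s}$, under a growth condition on $s$ and the stronger requirement
\[
\lambda_n\ge C\Big(\sqrt{L\log p/n}+a_nLs\sqrt{\log p/n}+\sqrt s\,L^{-d}\Big).
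\]
It is therefore contained in Theorem \ref{thm:high}. With $L\asymp(n/\log p)^{1/(2d+1)}$ and equality in \eqref{eq:lambda}, our rate is $\sqrt s\,(\log p/n)^{d/(2d+1)}$. Their optimized rate has $s^{(d+1)/(2d+1)}$ in place of $\sqrt s$. The gain comes from measuring the spline bias in the prediction norm, so that the penalty does not have to dominate it.
\end{remark}

\section{Discussion}\label{sec:disc}
Both estimation bounds follow from one lower bound on the design (Lemma \ref{lem:design}) and one upper bound on the noise (Lemma \ref{lem:noise}). We have treated the estimation theorems only, and have not revisited the passage from them to the misclassification risk.

The proof of Lemma \ref{lem:design} uses nothing about $\widehat\mu$ except that it is a polynomial of bounded degree on each cell. It therefore applies unchanged to pooled or penalized spline estimates of the mean. Varying coefficient graphical models, where the design is also centered by a fitted mean, would be a natural place to use it next.

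\appendix
\section{Preliminaries}
Put $N=n/L$, and for a cell $I$ let $J_I=\{i:U_i\in I\}$. By (C1) and (C4),
$\lambda_0\|\beta^*\|_2^2\le\beta^{*\top}\Sigma\beta^*=\delta_S^\top\beta_S^*\le M\|\beta^*\|_2$.
Since $\delta=\Sigma\beta^*$, it follows that, uniformly in $u$,
\begin{equation}\label{eq:bounded}
\|\beta^*(u)\|_2+\|\delta(u)\|_2+\|\theta^*(u)\|_2\lesssim1 .
\end{equation}

\subsection{Background on B-splines}
Each $B_k$ takes values in $[0,\sqrt L]$ and is supported on at most $m$ cells. We use two further standard facts; see \citet[Chapter 5]{DL} and \citet[Section 6.4]{Sc}. First, for $f=\alpha^\top B$,
\begin{equation}\label{eq:stable}
\|\alpha\|_2^2\asymp\int_0^1f^2\asymp\frac1L\sum_I\sup_If^2 .
\end{equation}
Second, there is a linear map $Q$ into the spline space, a quasi-interpolant, such that
\begin{equation}\label{eq:Q}
\sup_u|g(u)-Qg(u)|\lesssim[g]_d\,L^{-d}.
\end{equation}
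Apply \eqref{eq:Q} to $w^\top g$ for all unit vectors $w$. This shows that it also holds for vector-valued $g$, with Euclidean norms on both sides and the same constant.

\subsection{Concentration inequalities}
We use four textbook inequalities. In each of them $t>0$.
\begin{itemize}
\item[(P1)] \emph{Bernstein's inequality} \citep[Section 2.8]{Ve}. If $\zeta_1,\dots,\zeta_k$ are independent and $\E e^{|\zeta_i|/K}\le2$, then $|\sum_i(\zeta_i-\E\zeta_i)|\le CK(\sqrt{kt}+t)$ with probability at least $1-2e^{-t}$. One can take $K\lesssim1$ for normal variables with bounded mean and variance, and for products of two such variables.
\item[(P2)] \emph{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{LT}. Let $\bG$ have independent integrable rows, let $\sigma$ be an independent vector of independent uniform signs, and let $A$ be a bounded set. Then
\[
\E\sup_{a\in A}\big(\E\|\bG a\|_1-\|\bG a\|_1\big)\le4\,\E\sup_{a\in A}|\sigma^\top\bG a| .
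\]
\item[(P3)] \emph{Gaussian concentration} \citep[Theorem 5.6]{BLM}. A $K$-Lipschitz function of a standard normal vector exceeds its mean by more than $K\sqrt{2t}$ with probability at most $e^{-t}$.
\item[(P4)] \emph{Sub-Gaussian coordinates} \citep[Sections 2.3 and 2.5]{BLM}. If $\zeta\in\R^k$ satisfies $\E e^{x\zeta_j}\le e^{K^2x^2/2}$ for all $j$ and all real $x$, then $\E\|\zeta\|_2\le K\sqrt k$ and $\E\|\zeta\|_\infty\le K\sqrt{2\log(2k)}$.
\end{itemize}

\subsection{Distribution of the exposures}
\begin{lemma}\label{lem:U}
There is an event $\cU$, determined by the exposures and of probability at least $1-CLe^{-cN}$, on which the following holds. Every cell $I$ has $|J_I|\asymp N$, and for $l,q\in\{1,2\}$ and every vector-valued polynomial $P$ of degree less than $m$,
\begin{equation}\label{eq:sample}
\sum_{i\in J_I\cap\cI_l}\|P(U_i)\|_2^q\asymp N\sup_I\|P\|_2^q .
\end{equation}
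\end{lemma}

\begin{proof}
Cut each cell into $2m$ equal pieces. By (C2), the number of exposures of one class in one piece is binomial with mean $\asymp N$. Let $\cU$ be the event that all these counts are within a factor $2$ of their means. Chernoff's bound gives its probability, and only the lower bound in \eqref{eq:sample} remains to be shown.

In the closure of each of the $m$ odd-numbered pieces of $I$, choose a point that minimizes $\|P\|_2$. These points are at least $|I|/(2m)$ apart. Lagrange interpolation at them shows that $\|P\|_2\ge(2m)^{-m}\sup_I\|P\|_2$ at one of the points, and hence on the whole of its piece. That piece contains at least $cN$ exposures of each class.
\end{proof}

\section{Proofs of main results}\label{app:main}
The three lemmas stated in this appendix are proved in Appendix \ref{app:deferred}.

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}
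\begin{lemma}\label{lem:approx}
There is a spline $\bar\theta=f_{\bar\gamma}$, with $\bar\gamma_{(j)}=0$ for $j\notin S$, such that
\[
\sup_u\|\bar\theta(u)-\theta^*(u)\|_2\lesssim\sqrt s\,L^{-d},\qquad \sup_u\|\bar\theta(u)\|_2\lesssim1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
By \eqref{eq:orth}, for any spline $f$,
\[
\E[(Z-V^\top f(U))^2]=\E\xi^2+\E\big[\big((f-\theta^*)^\top\Omega\,(f-\theta^*)\big)(U)\big].
\]
The last term is $\asymp\|f-\theta^*\|_{L_2}^2$ by (C1), (C2) and \eqref{eq:bounded}. The minimality of $\widetilde\theta$ therefore gives $\|\widetilde\theta-\theta^*\|_{L_2}\lesssim\|\bar\theta-\theta^*\|_{L_2}\lesssim\sqrt s\,L^{-d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
The next two lemmas serve both regimes. In them, probabilities and expectations are conditional on the exposures, which are assumed to lie in $\cU$.

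\begin{lemma}[Design]\label{lem:design}
For $t\ge1$, with probability at least $1-2Le^{-t}$, every $\gamma\in\R^{pL}$ satisfies
\[
\|\gamma\|_2\lesssim\|\bW\gamma\|_n+\min\bigg\{\sqrt{\frac{p+t}{N}}\,\|\gamma\|_2,\ \sqrt{\frac{\log p+t}{N}}\,\|\gamma\|_{2,1}\bigg\}.
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
Write $\xi=(\xi_i)_{i\le2n}$ and $\rho=\mathbf Z-\bW\bar\gamma-\xi$. There are random variables $\nu_1,\dots,\nu_p\ge0$ with the following properties.
\begin{itemize}
\item[(i)] $\E\nu_j^2\lesssim N^{-1}+L^{-2d}$. For $0<t\le N$, we have $\nu_j\lesssim\sqrt{t/N}+L^{-d}$ with probability at least $1-6Le^{-t}$.
\item[(ii)] With probability at least $1-4Le^{-N}$,
\[
\|\rho\|_n\le\|\nu_S\|_2\qquad\text{and}\qquad \langle\xi,\bW\gamma\rangle_n\le\sum_{j=1}^p\nu_j\|\gamma_{(j)}\|_2\quad\text{for all }\gamma .
\]
\end{itemize}
\end{lemma}

Put $v=\widehat\gamma-\bar\gamma$. By \eqref{eq:stable}, Lemma \ref{lem:approx} and Theorem \ref{thm:approx},
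\begin{equation}\label{eq:reduce}
\|\widehat\theta-\widetilde\theta\|_{L_2}+\|\widehat\theta-\theta^*\|_{L_2}\lesssim\|v\|_2+\sqrt s\,L^{-d},
\end{equation}
so in both regimes it suffices to bound $\|v\|_2$. Expanding $F(\widehat\gamma)\le F(\bar\gamma)$ gives
\[
\tfrac12\|\bW v\|_n^2\le\langle\xi+\rho,\bW v\rangle_n+\lambda_n\big(\|\bar\gamma\|_{2,1}-\|\widehat\gamma\|_{2,1}\big).
\]
Here $\langle\rho,\bW v\rangle_n\le\|\rho\|_n^2+\frac14\|\bW v\|_n^2$. Since $\bar\gamma$ vanishes outside $S$, the last bracket is at most $2\sqrt s\|v\|_2-\|v\|_{2,1}$. On the event of Lemma \ref{lem:noise}(ii), we obtain
\begin{equation}\label{eq:basic}
\tfrac14\|\bW v\|_n^2+\lambda_n\|v\|_{2,1}\le\|\nu_S\|_2^2+\sum_{j=1}^p\nu_j\|v_{(j)}\|_2+2\sqrt s\,\lambda_n\|v\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $t=2\log n$ and $c_0$ small. Since $N\ge(p+\log n)/c_0$, the events of Lemmas \ref{lem:U}, \ref{lem:design} and \ref{lem:noise}(ii) hold together with probability tending to one. Also $(p+t)/N\le2c_0$, so Lemma \ref{lem:design} gives $\|v\|_2\lesssim\|\bW v\|_n$. Then \eqref{eq:basic} with $\lambda_n=0$ yields $\|v\|_2^2\lesssim\|\nu\|_2^2+\|\nu\|_2\|v\|_2$, that is, $\|v\|_2\lesssim\|\nu\|_2$. By Lemma \ref{lem:noise}(i) and Markov's inequality, $\|\nu\|_2=O_{\Prob}(\sqrt{p/N}+\sqrt p\,L^{-d})$. Now apply \eqref{eq:reduce}.
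\end{proof}

\subsection{Proof of Theorem \ref{thm:high}}\label{app:high}
\begin{proof}
The claim is empty for $p=1$, so let $p\ge2$. Put $t=K\log p$, where $K\ge2$ will depend on $\vartheta$, and take $C_\vartheta$ large in terms of $K$. In particular, $\lambda_n\ge\sqrt{(\log p+t)/N}$.

Suppose first that $N\ge t$. The events of Lemmas \ref{lem:U}, \ref{lem:design} and \ref{lem:noise}, with part (i) taken for every $j$, then fail with total probability at most $CpLe^{-ct}$. This is at most $Lp^{-\vartheta}$ for large $K$. On these events $\max_j\nu_j\le\lambda_n/2$, and for a constant $C_0\ge1$,
\begin{equation}\label{eq:RE}
\|\gamma\|_2\le C_0\big(\|\bW\gamma\|_n+\lambda_n\|\gamma\|_{2,1}\big)\quad\text{for all }\gamma .
\end{equation}
If instead $N<t$, then $\lambda_n\ge1$ and \eqref{eq:RE} holds surely. Put $\tau=\sqrt s\,\lambda_n$. By \eqref{eq:reduce} and \eqref{eq:lambda}, it remains to show that $\|v\|_2\lesssim\tau$.

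\emph{Case 1: $\tau\le1/(12C_0)$.} Here $\lambda_n<1$, so $N\ge t$. We may assume $\|v\|_2\ge\tau$. Then \eqref{eq:basic} gives
\[
\tfrac14\|\bW v\|_n^2+\tfrac12\lambda_n\|v\|_{2,1}\le\tau^2+2\tau\|v\|_2\le3\tau\|v\|_2 .
\]
By \eqref{eq:RE}, $\|v\|_2\le C_0\sqrt{12\tau\|v\|_2}+6C_0\tau\|v\|_2$. The last term is at most $\|v\|_2/2$, so $\|v\|_2\le48C_0^2\tau$.

\emph{Case 2: $\tau>1/(12C_0)$.} We have $\|\mathbf Z\|_n=1/2$ and $F(\widehat\gamma)\le F(0)=1/8$. Hence $\|\bW\widehat\gamma\|_n\le1$ and $\lambda_n\|\widehat\gamma\|_{2,1}\le1$, and \eqref{eq:RE} gives $\|\widehat\gamma\|_2\le2C_0$. Moreover, $\|\bar\gamma\|_2\lesssim1$ by Lemma \ref{lem:approx} and \eqref{eq:stable}. Thus $\|v\|_2\lesssim1\lesssim\tau$.
\end{proof}

\section{Deferred proofs of Appendix \ref{app:main}}\label{app:deferred}

\subsection{Proof of Lemma \ref{lem:approx}}
Condition (C3) concerns $\beta^*$ and not $\theta^*$, whose denominator is a sum over $s$ coordinates. We transfer the smoothness by a rescaling of Landau--Kolmogorov type.

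\begin{proof}
If $\sqrt s\,L^{-d}>1$, take $\bar\theta=0$ and use \eqref{eq:bounded}. Otherwise take $\bar\theta=Q\theta^*$. By \eqref{eq:bounded} and \eqref{eq:Q}, it suffices to show that $[\theta^*]_d\lesssim\sqrt s$.

Let $T=s^{1/(2d)}\ge1$. Call a map on $[0,T]$ \emph{regular} if its derivatives of orders $0,\dots,\kappa$ are bounded and $r$-H\"older in the Euclidean norm, with constants $\lesssim1$. Let $g(x)$ be $\beta_S^*(x/T)$ or $\delta_S(x/T)$. Then $g$ is bounded, and $[g]_d\lesssim\sqrt s\,T^{-d}=1$. So for every unit vector $w$ and every $x$, the degree-$\kappa$ Taylor polynomial of $w^\top g$ at $x$ is bounded on an interval of length $1/2$ with endpoint $x$. By equivalence of norms on polynomials of degree at most $\kappa$, its coefficients are bounded too. As bounded Lipschitz maps are $r$-H\"older, $g$ is regular.

By the product and chain rules, regularity is preserved by inner products, by multiplication with a regular scalar function, and by $h\mapsto1/(4+h)$ for scalar $h\ge0$. The constants do not depend on the dimension. Hence $x\mapsto\theta^*(x/T)$ is regular, and $[\theta^*]_d\lesssim T^d=\sqrt s$.
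\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}
\begin{proof}
Fix a cell $I$, and put $J=J_I$ and $k=|J|\asymp N$. Let $\phi=(\phi_1,\dots,\phi_m)^\top$ consist of the Legendre polynomials of degree less than $m$, orthonormal for the uniform distribution on $I$. They satisfy $\sup_I\|\phi\|_2=m$. For $a\in\R^{pm}$, let $P_a=(a_{(j)}^\top\phi)_{j\le p}$, so that
\begin{equation}\label{eq:legendre}
\|a\|_2\le\sup_I\|P_a\|_2\le m\|a\|_2 .
\end{equation}
On $I$, every $f_\gamma$ equals $P_a$ for a unique $a=a^I$.

\emph{Step 1. Removing the fitted mean.}
Let $\Pi$ be the orthogonal projection of $\R^J$ onto the space of vectors $(h(U_i))_{i\in J}$, where $h$ is a scalar polynomial of degree at most $2m-2$. It depends only on the exposures and has rank less than $2m$. Let $\bX$ have rows $(X_i\otimes\phi(U_i))^\top$, $i\in J$, and put
\[
\bH=\bX-\E\bX,\qquad \bG=\bH+(\bI-\Pi)\E\bX .
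\]
Both matrices have independent Gaussian rows. The vectors $(\bW\gamma)_J$ and $\bX a$ differ by the values of the polynomial $\widehat\mu^\top P_a$, and $\bI-\Pi$ annihilates this difference. Since $(\bI-\Pi)\bX=\bG-\Pi\bH$, we get
\begin{equation}\label{eq:project}
\|(\bW\gamma)_J\|_2\ge\|(\bI-\Pi)\bX a\|_2\ge k^{-1/2}\|\bG a\|_1-\|\Pi\bH a\|_2 .
\end{equation}
The right side does not involve $\widehat\mu$.

\emph{Step 2. The bound on one cell.}
The entry $(\bG a)_i$ is normal with variance at least $\lambda_0\|P_a(U_i)\|_2^2$. Shifting a centered normal variable does not decrease its mean absolute value. So \eqref{eq:sample} and \eqref{eq:legendre} give $\E\|\bG a\|_1\gtrsim N\|a\|_2$. For $q\in\{1,2\}$, define
\[
\Gamma_q=\sup_{\|a\|_q\le1}\Big\{k^{-1/2}\big(\E\|\bG a\|_1-\|\bG a\|_1\big)+\|\Pi\bH a\|_2\Big\}.
\]
By homogeneity, \eqref{eq:project} implies
\begin{equation}\label{eq:cell}
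\sqrt N\,\|a\|_2\lesssim\|(\bW\gamma)_J\|_2+\Gamma_q\|a\|_q .
\end{equation}
Let $q'$ be the exponent dual to $q$, and let $w$ run through an orthonormal basis of the range of $\Pi$. By (P2),
\[
\E\Gamma_q\le4\,\E\|k^{-1/2}\bG^\top\sigma\|_{q'}+\sum_w\E\|\bH^\top w\|_{q'} .
\]
Each vector on the right satisfies the hypothesis of (P4) with $K\lesssim1$. Indeed, the coordinates of $\bH^\top w$ are centered normal with variance at most $\lambda_1m^2$. For a column $G$ of $\bG$, the inequality $\cosh y\le e^{y^2/2}$ gives $\E e^{x\sigma^\top G}\le\exp(x^2\E\|G\|_2^2/2)$. Moreover $\E\|G\|_2^2\le km^2(\lambda_1+D^2)$, because $\bI-\Pi$ is a contraction. Hence $\E\Gamma_1\lesssim\sqrt{\log(2p)}$ and $\E\Gamma_2\lesssim\sqrt p$.

Write $\varepsilon_i=\Sigma(U_i)^{1/2}g_i$ with independent standard normal vectors $g_i$. Then $\bH$ is linear in $(g_i)_{i\in J}$, and $\|\bH a\|_2^2\le\lambda_1m^2\sum_i\|g_i\|_2^2$ whenever $\|a\|_q\le1$. So $\Gamma_q$ is a $2m\sqrt{\lambda_1}$-Lipschitz function of $(g_i)_{i\in J}$. By (P3), with probability at least $1-2Le^{-t}$, every cell satisfies
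\begin{equation}\label{eq:Gamma}
\Gamma_1\lesssim\sqrt{\log p+t},\qquad \Gamma_2\lesssim\sqrt{p+t}.
\end{equation}

\emph{Step 3. Summing over the cells.}
Orthonormality and \eqref{eq:stable} give $\sum_I\|a^I_{(j)}\|_2^2\asymp L\|\gamma_{(j)}\|_2^2$ for each $j$. Thus $\sum_I\|a^I\|_2^2\asymp L\|\gamma\|_2^2$, and by Minkowski's inequality,
\[
\Big(\sum_I\|a^I\|_1^2\Big)^{1/2}\le\sqrt m\sum_{j=1}^p\Big(\sum_I\|a^I_{(j)}\|_2^2\Big)^{1/2}\lesssim\sqrt L\,\|\gamma\|_{2,1}.
\]
Insert \eqref{eq:Gamma} in \eqref{eq:cell}, take the Euclidean norm over the cells, and divide by $\sqrt{NL}=\sqrt n$. The choices $q=2$ and $q=1$ give the two terms of the minimum.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}
\begin{proof}
We take $\nu_j=C_1\eta_j$ for a large constant $C_1$, where
\[
\eta_j=L^{-d}+\Big\|\frac1n\sum_{i=1}^{2n}\xi_iV_{ij}B(U_i)\Big\|_2+\sum_{l=1}^2\Big\|\frac1n\sum_{i\in\cI_l}\varepsilon_{ij}B(U_i)\Big\|_2 .
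\]
By (C1) and \eqref{eq:bounded}, the variables $\varepsilon_{ij}$, $\xi_i$ and $w^\top V_i$, for any fixed $w$ with $\|w\|_2\le1$, are normal with bounded mean and variance.

\emph{Step 1. Proof of (i).}
Each of the three vectors in $\eta_j$ has the form $n^{-1}\sum_i\zeta_iB(U_i)$. The $\zeta_i$ are independent, are centered by \eqref{eq:orth}, and satisfy the hypothesis of (P1) with $K\lesssim1$. Each of the $L$ coordinates is a sum of at most $CN$ nonzero terms, with weights at most $\sqrt L/n$. It therefore has variance $\lesssim1/n$. For $t\le N$, it is $\lesssim\sqrt{t/n}$ in absolute value with probability at least $1-2e^{-t}$. Summing over the coordinates proves (i).

\emph{Step 2. The error of the fitted mean.}
Let $f=\widehat\mu_{lj}-Q\mu_{lj}=\alpha^\top B$. By \eqref{eq:stable} and \eqref{eq:sample}, the mean square of $f$ over either class is $\asymp\|\alpha\|_2^2$. The normal equations for $\widehat\mu_{lj}$ and \eqref{eq:Q} then give
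\[
\|\alpha\|_2^2\lesssim\frac1n\sum_{i\in\cI_l}f(U_i)^2
=\frac1n\sum_{i\in\cI_l}f(U_i)\big\{\varepsilon_{ij}+(\mu_{lj}-Q\mu_{lj})(U_i)\big\}\lesssim\eta_j\|\alpha\|_2 .
\]
So $\|f\|_n\lesssim\eta_j$. Using \eqref{eq:Q} once more, the coordinates of $e=\widehat\mu-\mu$ satisfy
\begin{equation}\label{eq:mean}
\|e_j\|_n\lesssim\eta_j .
\end{equation}

\emph{Step 3. Proof of (ii).}
By Lemma \ref{lem:approx} and (P1) with $t=N$, with probability at least $1-4Le^{-N}$,
\begin{equation}\label{eq:squares}
\max_I\sum_{i\in J_I}\xi_i^2\lesssim N,\qquad
\frac1n\sum_{i=1}^{2n}\big\{V_i^\top(\theta^*-\bar\theta)(U_i)\big\}^2\lesssim sL^{-2d}.
\end{equation}
The rest is deterministic. Since $X_i-\widehat\mu(U_i)=V_i-e(U_i)$,
\[
\rho_i=V_i^\top(\theta^*-\bar\theta)(U_i)+e(U_i)^\top\bar\theta(U_i).
\]
The function $\bar\theta$ is bounded and vanishes outside $S$. Hence \eqref{eq:mean} and \eqref{eq:squares} give
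\[
\|\rho\|_n^2\lesssim sL^{-2d}+\sum_{j\in S}\|e_j\|_n^2\lesssim\sum_{j\in S}\eta_j^2 .
\]
Next let $f_j=\gamma_{(j)}^\top B$, and let $\xi f_j$ denote the vector with entries $\xi_if_j(U_i)$. By \eqref{eq:squares} and \eqref{eq:stable},
$\|\xi f_j\|_n^2\lesssim L^{-1}\sum_I\sup_If_j^2\lesssim\|\gamma_{(j)}\|_2^2$.
The Cauchy--Schwarz inequality and \eqref{eq:mean} now yield
\[
\langle\xi,\bW\gamma\rangle_n
=\sum_{j=1}^p\Big\{\frac1{2n}\sum_{i=1}^{2n}\xi_iV_{ij}B(U_i)^\top\gamma_{(j)}-\langle e_j,\xi f_j\rangle_n\Big\}
\lesssim\sum_{j=1}^p\eta_j\|\gamma_{(j)}\|_2 .
\]
Taking $C_1$ large enough proves (ii).
\end{proof}

\end{document}
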